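# The Price of Robustness in Bandits with Composite Anonymous Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$-armed bandits in which each loss is paid out over $d+1$ rounds and the player sees only the total paid in each round. Cesa-Bianchi et al. (2022) proved that regret of order $\sqrt{(d+1)KT}$ is achievable on every nonstochastic instance. We strengthen their theorem with a reduction that keeps this rate and also adapts to easy data. On i.i.d. instances with a unique best arm and gaps $\Delta_i$, the resulting algorithm has regret of order
$$
K(d+1)+\sum_{i:\Delta_i>0}\Big(\frac1{\Delta_i}+\sqrt{d+1}\,\ln^{3/2}\frac e{\Delta_i}\Big)\ln T .
$$
We then show that this coefficient of $\ln T$, including the exponent $3/2$, is optimal up to a constant among algorithms with worst-case regret $O(T^q)$, for any fixed $q<1$. Algorithms designed only for stochastic instances pay for the delay additively, so the term $\sqrt d\,\ln T$ is a price of robustness.

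## 1. Introduction

The effect of a decision is often spread over time and mixed with the effects of other decisions. A retailer who changes promotions daily, for example, sees total sales but cannot attribute them to individual promotions. Bandits with *composite anonymous feedback* model this situation: the loss of an action is split among $d+1$ consecutive rounds, and only the sum of the pieces falling in each round is observed. The retailer also does not know whether demand is stationary, and would like one policy that does well either way.

The two possibilities have so far been treated by different algorithms. For oblivious nonstochastic losses, Cesa-Bianchi et al. (2022) showed that their CoLoWrapper algorithm has regret $O(\sqrt{(d+1)KT})$, and that this rate is minimax up to a logarithmic factor. Their bound does not improve on stochastic instances. For i.i.d. losses and delays, Pike-Burke et al. (2018) obtained regret $O(\sum_i(\ln T)/\Delta_i)$ plus a delay term independent of $T$, with no nonstochastic guarantee. In ordinary bandits one algorithm attains both optimal rates (Zimmert and Seldin, 2021).

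In this work we show that anonymous feedback makes this impossible, and we determine the best that can be done instead. Let
$$
\Gamma(x)=\frac1x+\sqrt{d+1}\,\ln^{3/2}\frac ex,\qquad x\in(0,1].
$$
Our first contribution is a reduction (CreditWrapper, Algorithm 1) that adds a logarithmic stochastic guarantee to a nonstochastic algorithm (Theorem 6). Applied to CoLoWrapper, it keeps the regret $O(\sqrt{(d+1)KT})$, with no additional logarithm, and achieves $O(K(d+1)+\sum_i\Gamma(\Delta_i)\ln T)$ on stochastic instances with a unique best arm (Corollary 8). Both bounds hold for every horizon.

Our second contribution is a matching lower bound on the coefficient of $\ln T$ (Theorem 11). It holds for Bernoulli losses with uniform delays, which lie in the model of Pike-Burke et al. (2018). The table summarizes the rates, ignoring constants.

| | Nonstochastic regret | Stochastic coefficient of $\ln T$ |
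|---|---|---|
| Pike-Burke et al. (2018) | no guarantee | $\sum_i1/\Delta_i$ |
| Cesa-Bianchi et al. (2022) | $\sqrt{(d+1)KT}$ | no logarithmic bound |
| Corollary 8 | $\sqrt{(d+1)KT}$ | $\sum_i\Gamma(\Delta_i)$ |
| Theorem 11 | if $O(T^q)$ with $q<1$ | at least $\sum_i\Gamma(\Delta_i)$ |

The following informal calculation explains the form of $\Gamma$. An arm with apparent gap $\Delta$ might actually be the best, because its loss drops by $a$ on a fraction of order $\Delta/a$ of the time windows of length $d$. The total observed in a window has noise of order $\sqrt d$. Detecting the drop with a false alarm rate below $\Delta/a$ therefore takes about $\sqrt{d\ln(a/\Delta)}/a$ pulls in that window. About $a/\Delta$ windows must be inspected, and each pull costs $\Delta$. This gives $\sqrt{d\ln(a/\Delta)}$, and summing over dyadic $a$ gives $\sqrt d\,\ln^{3/2}(1/\Delta)$.

Accordingly, our algorithm probes an arm by playing it in a small random fraction of a window, with a different fraction for each $a$. The outcomes update a positive *credit* for that arm, and probes occur at a rate inversely proportional to the credit. Positivity of the credits yields the worst-case bound. On stochastic instances their reciprocals are supermartingales, which yields the logarithmic bound.

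**Further related work.** Stochastic composite feedback was studied by Garg and Akash (2019). Wang et al. (2021) gave separate stochastic and adversarial algorithms for unknown $d$, and Wan et al. (2022) treated non-oblivious adversaries. For delays that are not anonymous, simultaneous guarantees were obtained by Masoudian et al. (2022) and Schlisselberg et al. (2025). In those bounds the delay does not multiply $\ln T$.

Several of our ingredients are borrowed. Running an elimination algorithm until a test fails is due to Bubeck and Slivkins (2012). Paying for infrequent tests with accumulated negative regret is due to Auer and Chiang (2016), whose method is the closest to ours. Sampling inversely to an estimated cumulative gap is characteristic of log-barrier methods (Wei and Luo, 2018). Phased elimination follows Auer and Ortner (2010) and Pike-Burke et al. (2018). The random placement of our trials is the device of Dekel et al. (2014) used in CoLoWrapper. The lower bound combines the change of measure of Lai and Robbins (1985) with the second-moment method from sparse signal detection (Ingster and Suslina, 2003).

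## 2. Preliminaries

The player knows $K\ge2$, $d\ge0$ and $T\ge2$. We write $D=d+1$, $\sigma=D^{-1/2}$ and $x^+=\max\{x,0\}$. The letters $C,c$ denote positive absolute constants that may change from line to line.

An instance is an array of components $\ell_t^{(s)}(i)\ge0$, for $t\in[T]$, $s\in\{0,\dots,d\}$ and $i\in[K]$, such that $\ell_t(i):=\sum_s\ell_t^{(s)}(i)\le1$. In round $t$ the player chooses $I_t$ and observes only
$$
y_t=\sum_{s=0}^d\ell_{t-s}^{(s)}(I_{t-s}),
$$
where terms with $t-s\le0$ are zero. The regret is
$$
R_T=\max_{i\in[K]}\mathbb E\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(i)\big).
$$
Cesa-Bianchi et al. (2022) count only the components paid by round $T$. This lowers each of the two sums by an amount in $[0,d]$, so the definitions differ by at most $d$.

An instance is *nonstochastic* if it is an arbitrary fixed array. It is *stochastic* if the arrays $(\ell_t^{(s)}(i))_{s,i}$ are i.i.d. over $t$. The timing of a loss may thus depend on the arm and on the size of the loss. In the stochastic case let $\mu_i=\mathbb E\ell_t(i)$, let $i^\star$ be an arm with the smallest mean $\mu^\star$, and let $\Delta_i=\mu_i-\mu^\star$. Then $R_T=\mathbb E\sum_t\Delta_{I_t}$.

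Our reduction may hand control to another algorithm in the middle of the game.

**Definition 1 (Fallback regret).** An algorithm $A$ has *fallback regret* $\mathcal R\ge0$ if, for every nonstochastic instance, every $t_0$, all earlier actions $I_1,\dots,I_{t_0}$ and every arm $i$, running $A$ on rounds $t_0+1,\dots,T$ gives $\mathbb E\sum_{t>t_0}(\ell_t(I_t)-\ell_t(i))\le\mathcal R$.

## 3. The CreditWrapper Algorithm

The algorithm takes as input a fallback algorithm $A$ and a budget $B\ge1$. By default it plays a *base arm* $b$, and it learns only during short trials.

For $n\le N:=\lfloor T/D\rfloor$, *cell* $n$ consists of rounds $(n-1)D+1,\dots,nD$. Let $\theta_n(i)\in[0,1]$ be the average of $\ell_t(i)$ over cell $n$. Let $\beta_{-1},\beta_0,\beta_1,\dots$ be independent fair bits, where $\beta_n$ is drawn at the start of cell $n$ for $n\ge1$.

**Definition 2 (Trial).** Let $S_n=\beta_n(1-\beta_{n-1})(1-\beta_{n-2})$. If $S_n=1$ and $1\le n\le N-2$, then cells $n,n+1,n+2$ form a *trial*. Its *reading* is $Y=\frac1D\sum_ty_t$, where $t$ ranges over cells $n+1$ and $n+2$.

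Trials never overlap. Within a trial we write $\theta$ for the vector $\theta_{n+1}$ of its middle cell. Expectations concerning a single trial are conditional on its position and on the history before it.

**Lemma 3.** Suppose that $b$ is played in the two outer cells of a trial, and that each round of the middle cell independently plays $i$ with probability $f$ and $b$ otherwise. Then $Y$ is a sum of $3D$ independent variables with values in $[0,1/D]$. In particular,
$$
\operatorname{Var}Y\le\sigma^2,\qquad \mathbb P(|Y-\mathbb EY|>x)\le2e^{-2x^2/(3\sigma^2)}.
$$
On a nonstochastic instance, $\mathbb EY=Y_0+f(\theta(i)-\theta(b))$, where $Y_0$ does not depend on $i$ or $f$, and $Y$ is deterministic if $f\in\{0,1\}$. On a stochastic instance, $\mathbb EY=2\mu_b+f(\mu_i-\mu_b)$.

**Proof.** Group the components in $Y$ by the round that generated them. Rounds before the trial contribute nothing. Each round of the trial contributes at most $1/D$, independently of the others, and a round $t$ of the middle cell contributes exactly $\ell_t(I_t)/D$. This gives the variance bound and the dependence on $f$, and Hoeffding's inequality gives the tail bound. On a stochastic instance with $f=0$, each of the $2D$ observations has mean $\mu_b$. ∎

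A trial is either a *calibration*, in which only $b$ is played, or a *probe* of another arm.

**Choice of the base arm.** Put $\kappa=300$ and $\lambda=\sigma\sqrt{2\ln T}$. The algorithm keeps estimates $m(i)\in[0,1]$, initially zero, and proceeds in phases $p=0,1,\dots$ with radii
$$
\rho_0=1,\qquad\rho_p=\min\{1,2^{1-p}\lambda\}\quad(p\ge1).
$$
We write $\rho$ for the current radius. At the start of a phase, arm $i$ is declared *active* if
$$
m(i)\le\min_{j\in[K]}m(j)+3\kappa\rho .
$$
If exactly one arm is active and $\rho\le\sigma$, the phase is *final*: it never ends, and that arm is the base. Otherwise the active arms take turns as the base, in order of index, and each turn lasts for $4^p$ calibrations. At the end of the phase, the estimate of each active arm is replaced by the average of its $4^p$ values of $Y/2$, truncated to $[0,1]$.

**Probes.** For an arm $i\ne b$, define
$$
\varepsilon_i=\max\Big\{\rho,\frac{m(i)-m(b)}\kappa\Big\},\qquad
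\nu=\max\{\sigma,\rho\},\qquad
\alpha_i=256\max\Big\{\varepsilon_i,\frac{\nu^2}{\varepsilon_i}\Big\}.
$$
Note that $\varepsilon_i\le1$. A probe of $i$ has a fraction $f$, a weight $w$ and a score $u$. To run it, draw a uniform sign $\xi$ and play as in Lemma 3, with fraction $f$ if $\xi=1$ and fraction $0$ if $\xi=-1$. Then compute the residual
$$
X=Y-2m(b)-\mathbb I\{\xi=1\}\,f\,\big(m(i)-m(b)\big).
$$
Arm $i$ has the following probes.

- For each $a\in\{\alpha_i,2\alpha_i,4\alpha_i,\dots\}$ with $a<2$, there is a *threshold probe* with
$$
\tau_a=4\nu\sqrt{\ln(a/\varepsilon_i)},\qquad f=\frac{4\tau_a}a,\qquad w=8a,\qquad u=-\tfrac12\,\mathbb I\{|X|>\tau_a\}.
$$
This is well defined because $f^2\le256\nu^2/(\varepsilon_ia)\le1$.
- If $\varepsilon_i<\nu$, there is also a *linear probe* with $f=1$ and $w=8\alpha_i$. Its score is $u=\xi X/(4\alpha_i)$ if $|X|\le\alpha_i$, and $u=-1/2$ otherwise.

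> **Algorithm 1: CreditWrapper**
>
> **Input:** fallback algorithm $A$ and budget $B$.
>
> **Initialize:** credits $W_i=B$ for all $i$, counters $U=Z=0$, and phase $0$.
>
> Repeat until round $T$ has been played:
>
> 1. For $i\ne b$, let $V_i=W_i+16\varepsilon_i$. Let $\Phi=\sum_{i\ne b}\sum_{\text{probes of }i}w/V_i$.
> 2. If $\Phi>1/2$, $U>B$ or $Z>B$, *switch*: run $A$ for all remaining rounds.
> 3. Play $b$ until the next trial begins.
> 4. Select one action for the trial: each probe of each $i\ne b$ has probability $w/V_i$, and calibration has probability $1-\Phi$. Run it.
> 5. For $i\ne b$, set $W_i\leftarrow V_i(1+u_i)$, where $u_i$ is the score if $i$ was probed and $0$ otherwise.
> 6. If the trial was a probe, add $\xi(Y-2m(b))$ to $Z$. If the phase is not final, add $\rho$ to $U$.
> 7. If a turn has been completed, move to the next turn or phase.

Since $|u|\le1/2$, all credits stay positive. The counter $Z$ estimates the cost of the probes, and $U$ measures the cost of elimination.

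The next lemma, proved in Appendix A, says that the scores give a nearly conservative estimate of the loss difference on every instance, and are small on stochastic ones. Put $\gamma(x)=\Gamma(x)/D=\sigma^2/x+\sigma\ln^{3/2}(e/x)$.

**Lemma 4.** Fix a trial and an arm $i\ne b$. Below, sums range over the probes of $i$, and each expectation assumes that the corresponding probe is run.

(a) On a nonstochastic instance,
$$
\sum w\,\mathbb Eu\le\theta(i)-\theta(b)-\big(m(i)-m(b)\big)+256\varepsilon_i .
$$

(b) On a stochastic instance with $|m(b)-\mu_b|\le\rho$ and $|m(i)-\mu_i|\le\varepsilon_i$,
$$
\sum w\,|\mathbb Eu|\le7\varepsilon_i,\qquad\sum w\,\mathbb Eu^2\le\varepsilon_i/2 .
$$

(c) We always have $\sum w\le C(1+\sigma^2/\varepsilon_i)$. If $\rho\le\sigma$, then $\sum wf\le C\gamma(\varepsilon_i)$. If $\rho>\sigma$, then every probe has $f\varepsilon_i\le\rho$.

## 4. Upper Bound

On a stochastic instance, call an estimate computed at the end of phase $p$ *accurate* if it is within $\rho_{p+1}$ of the mean of its arm. The following facts are proved in Appendix B.

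**Lemma 5.** Let $T\ge KD$. The probability that an inaccurate estimate is ever computed is at most $1/T$. Until this happens, $i^\star$ is active, every active arm $j$ has $\Delta_j\le5\kappa\rho$, and for all $i\ne b$,
$$
|m(b)-\mu_b|\le\rho,\qquad|m(i)-\mu_i|\le\varepsilon_i,\qquad\max\{\Delta_i,\Delta_b\}\le5\kappa\varepsilon_i .
$$

The main theorem bounds the regret of the wrapper in terms of the budget and the fallback regret.

**Theorem 6.** Let $T\ge KD$ and $B\ge1$, and let $A$ have fallback regret $\mathcal R$. On every nonstochastic instance, CreditWrapper satisfies
$$
R_T\le\mathcal R+CD\Big(B+K\ln\frac{eT}{KD}\Big).\tag{1}
$$
On every stochastic instance with a unique best arm, it satisfies
$$
R_T\le C\Big(1+\frac{\mathcal R}{DB}\Big)\Big(KD+\sum_{i\ne i^\star}\Gamma(\Delta_i)\ln T\Big).\tag{2}
$$

In the proof, $\mathbb E'$ denotes conditional expectation at the start of a trial, before step 4, and $W_i'$ denotes the credit after that trial. There are at most $N$ trials, so conditional inequalities can be summed over them.

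**Proof of (1).** Fix a comparator $i$. Let $b_n$ be the base arm at the start of cell $n$, just before $\beta_n$ is drawn, and set $b_n=i$ if the algorithm has already switched. Put $b_{-1}=b_0=b_1$, which is deterministic.

A probe of an arm $j$ increases the expected loss by $\frac D2f(\theta(j)-\theta(b))$ compared with playing $b$. By Lemma 3, this is $D$ times the expected increment of $Z$. Increments of $Z$ are at most $3$, so step 2 ensures that $Z\le B+3$ always. Fewer than $D$ rounds lie outside the cells. Hence
$$
\mathbb E\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(i)\big)\le\mathcal R+D(B+4)+D\,\mathbb E\sum_{n=1}^N\big(\theta_n(b_n)-\theta_n(i)\big).\tag{3}
$$

We next pass from cells to trials. Let $x=T/(KD)\ge1$. Phases with $4^p\le x$ contain at most $K(1+\log_4x)$ turns in total. Every later completed turn lasts more than $x$ cells, so there are at most $K$ of those. Counting the switch, the sequence $(b_n)$ changes value at most $F:=1+K(2+\log_4x)$ times.

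Let $r_n(j)=\theta_{n+1}(j)-\theta_{n+1}(i)$, so that $|r_n(j)-r_n(j')|\le1$. The arm $b_{n-2}$ is independent of $(\beta_{n-2},\beta_{n-1},\beta_n)$, and therefore $\mathbb E\,r_n(b_{n-2})=8\,\mathbb E[S_nr_n(b_{n-2})]$. It follows that
$$
\begin{aligned}
\mathbb E\sum_{n=1}^N\big(\theta_n(b_n)-\theta_n(i)\big)
&\le2+3F+\mathbb E\sum_{n=1}^{N-2}r_n(b_{n-2})\\
&\le2+19F+8\,\mathbb E\sum_{n=1}^{N-2}S_nr_n(b_n).
\end{aligned}\tag{4}
$$
The last sum equals the sum of $\theta(b)-\theta(i)$ over the trials run before the switch.

Consider such a trial with $b\ne i$. Since $\mathbb E'W_i'=V_i+\sum w\,\mathbb Eu$ and $16+256\le\kappa$, Lemma 4(a) gives
$$
\mathbb E'W_i'-W_i\le\theta(i)-\theta(b)+\kappa\varepsilon_i-\big(m(i)-m(b)\big).
$$
The last two terms together equal $(\kappa\rho+m(b)-m(i))^+$. This is at most $4\kappa\rho$ because $b$ is active. It is zero in a final phase, where $m(i)>m(b)+3\kappa\rho$. Thus
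$$
\theta(b)-\theta(i)\le W_i-\mathbb E'W_i'+4\kappa\rho\,\mathbb I\{\text{the phase is not final}\},
$$
and this also holds when $b=i$. Summing over trials, and using $W_i>0$ and $U\le B+1$, we obtain
$$
\mathbb E\sum_{n=1}^{N-2}S_nr_n(b_n)\le B+4\kappa(B+1).
$$
Together with (3) and (4), this proves (1). ∎

**Proof of (2).** Let
$$
H=K+\sum_{i\ne i^\star}\gamma(\Delta_i)\ln T .
$$
We must show that $R_T\le C(D+\mathcal R/B)H$.

We stop the analysis when the algorithm switches, computes an inaccurate estimate, or reaches the horizon. Only trials run up to that moment are counted, and unconditional expectations of $U$, $Z$ and $W_i$ refer to their values at that moment. Lemma 5, and hence Lemma 4(b), applies to every counted trial.

Put $\delta_i=\Delta_i$ for $i\ne i^\star$, and $\delta_{i^\star}=\min_{j\ne i^\star}\Delta_j>0$. By Lemma 5,
$$
\varepsilon_i\ge\frac{\delta_i}{5\kappa}\qquad\text{whenever }i\ne b.\tag{5}
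$$

*Step 1: the counter $U$.* Each trial is a calibration with conditional probability at least $1/2$. So $\mathbb EU$ is at most twice the expected sum of $\rho$ over calibrations in non-final phases. Phase $0$ contributes at most $K$ to this sum. In phase $p\ge1$, each active arm contributes at most $4^p\rho_p\le2^{p+1}\lambda$, and for every $x>0$,
$$
\sum_{p\ge1:\ \rho_p\ge x}2^{p+1}\lambda\le\frac{8\lambda^2}x .
$$
A suboptimal arm $j$ is active only if $\rho_p\ge\Delta_j/(5\kappa)$. When two or more arms are active, at least half of them are suboptimal. A non-final phase with one active arm has $\rho_p>\sigma$. Therefore
$$
\mathbb EU\le2\Big(K+\sum_{j\ne i^\star}\frac{80\kappa\lambda^2}{\Delta_j}+\frac{8\lambda^2}\sigma\Big)\le CH.\tag{6}
$$

*Step 2: the credits.* Consider a trial with $i\ne b$. For $u\ge-1/2$ we have $1/(1+u)\le1-u+2u^2$, so Lemma 4(b) gives
$$
\mathbb E'\frac1{1+u_i}\le1+\frac{8\varepsilon_i}{V_i}.
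$$
Since $V_i/W_i\ge1+16\varepsilon_i/V_i$, this implies $\mathbb E'[1/W_i']\le1/W_i$. Applying $\ln x\ge1-1/x$ to both $V_i/W_i$ and $1+u_i$ gives
$$
\mathbb E'\ln\frac{W_i'}{W_i}\ge\frac{16\varepsilon_i}{V_i}-\frac{8\varepsilon_i}{V_i}=\frac{8\varepsilon_i}{V_i}.
$$
Lemma 4(b) also gives $\mathbb E'W_i'\le W_i+23$. The credit does not change when $i=b$. Summing over trials and using Jensen's inequality, we get
$$
\mathbb E\frac1{W_i}\le\frac1B,\qquad
\mathbb E\sum_{\text{trials with }b\ne i}\frac{\varepsilon_i}{V_i}\le\frac18\ln\Big(1+\frac{23T}B\Big)\le C\ln T.\tag{7}
$$

*Step 3: the probes.* Let $n_{\rm pr}$ be the number of probes run. Let $M$ be the sum of $f\varepsilon_i$ over these probes, where $i$ is the probed arm. By Lemma 4(c), probes run while $\rho>\sigma$ contribute at most $U$ to $M$.

The function $\gamma$ is decreasing and satisfies $\gamma(x/(5\kappa))\le C\gamma(x)$. By Lemma 4(c) and (5), in a trial with $\rho\le\sigma$ the expected contribution of arm $i$ to $M$ is at most $C\gamma(\delta_i)\varepsilon_i/V_i$. Hence (6) and (7) give
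$$
\mathbb EM\le CH.\tag{8}
$$
Again by Lemma 4(c) and (5), the total weight of the probes of $i$ is at most $\bar w_i:=C(1+\sigma^2/\delta_i)$, and $\sum_i\bar w_i\le CH$. Using (5) and (7),
$$
\sigma^2\,\mathbb En_{\rm pr}\le C\sum_i\bar w_i\,\frac{\sigma^2\ln T}{\delta_i}\le CH^2.
$$

Given that a particular probe of $i$ is run, the increment of $Z$ has mean $\frac12f(\mu_i-\mu_b)$, which is at most $3\kappa f\varepsilon_i$ in absolute value. By Lemmas 3 and 5, its second moment is at most
$$
\sigma^2+(2\rho+5\kappa f\varepsilon_i)^2\le C\big(\sigma^2+\rho\,\mathbb I\{\rho>\sigma\}+f\varepsilon_i\big).
$$
Writing $Z$ as the sum of these means plus a martingale, we obtain
$$
\mathbb E|Z|\le C\,\mathbb EM+C\sqrt{\sigma^2\,\mathbb En_{\rm pr}+\mathbb EU+\mathbb EM}\le CH.\tag{9}
$$

*Step 4: the switch.* If the algorithm switches with all estimates accurate, then $U>B$, $Z>B$ or $\sum_i\bar w_i/W_i>1/2$. By Markov's inequality, (6), (7) and (9), this has probability at most $CH/B$. Applying Definition 1 conditionally on the loss array shows that the rounds after such a switch contribute at most $C\mathcal RH/B$ to the regret. The rounds after an inaccurate estimate contribute at most $T\cdot(1/T)=1$.

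*Step 5: the remaining rounds.* Rounds with $I_t\ne b$ contribute at most $5\kappa D\,\mathbb EM$.

For the other rounds, divide time into stretches, one for each pass through steps 3 and 4 of the algorithm. The base arm is constant during a stretch and known at its start. Disjoint triples of fresh bits equal $(0,0,1)$ independently with probability $1/8$. So, given the past, a stretch lasts at most $3\cdot8+2=26$ cells in expectation.

By Lemma 5, $\Delta_b\le5\kappa\rho$, and $\Delta_b=0$ in a final phase. Every stretch except possibly the last ends with a counted trial. These rounds therefore contribute at most $26D(5\kappa\,\mathbb EU+1)$.

Adding all contributions and using (6) and (8) proves (2). ∎

As the fallback we use the following published result.

**Theorem 7 (Cesa-Bianchi et al., 2022, Corollary 7).** For every horizon $T'$, CoLoWrapper run over suitably tuned FTRL with $\frac12$-Tsallis entropy has regret at most $28\sqrt{DKT'}$ on every nonstochastic instance, when only the components paid by round $T'$ are counted.

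**Corollary 8.** For all $K$, $d$ and $T$ there is one algorithm such that
$$
R_T\le C\sqrt{(d+1)KT}
$$
on every nonstochastic instance, and
$$
R_T\le CK(d+1)+C\sum_{i\ne i^\star}\Big(\frac1{\Delta_i}+\sqrt{d+1}\,\ln^{3/2}\frac e{\Delta_i}\Big)\ln T
$$
on every stochastic instance with a unique best arm.

**Proof.** If $T<KD$, both bounds follow from $R_T\le T$. Assume $T\ge KD$.

CoLoWrapper makes no update before its round $2d+1$, and each update reads only the latest $d+1$ observations. It therefore ignores its first $d$ observations, which are the only ones affected by earlier actions. By Theorem 7, when tuned for the remaining horizon it has fallback regret $28\sqrt{DKT}+d\le29\sqrt{DKT}$.

Apply Theorem 6 with $B=\sqrt{KT/D}$, and use $\ln(ex)\le2\sqrt x$ for $x=T/(KD)$. ∎

## 5. Lower Bound

We now show that robustness forces the coefficient $\Gamma$. We take $d\ge2$, since for bounded $d$ the function $\Gamma(\Delta)$ has the classical order $1/\Delta$. Let $L=\lfloor D/3\rfloor\ge D/5$.

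For $\mu\in[1/4,3/4]^K$, let $\mathbb P_\mu$ be the following stochastic instance. The loss $\ell_t(k)$ is Bernoulli with mean $\mu_k$ and is paid in one piece after a delay uniform on $\{L,\dots,3L-1\}$. All losses and delays are independent.

We will use another description of the same law. Divide time into *blocks* of $L$ rounds. Declare each pair $(t,k)$ *hidden* with probability $1/4$, independently. A hidden pair with $t$ in block $n$ produces no loss with probability $1/2$. Otherwise it produces a unit loss, paid in a uniform round of block $n+2$. The resulting delays lie in $\{L+1,\dots,3L-1\}$.

Hidden pairs account for mass $1/8\le1-\mu_k$ on the outcome "no loss", and mass $1/(8L)\le\mu_k/(2L)$ on each of those payment rounds. Pairs that are not hidden follow the remaining mass, normalized. This recovers $\mathbb P_\mu$.

Fix an arm $i$ with $\Delta:=\Delta_i\in(0,1/32]$, and let $J=\lfloor\log_2(1/(16\Delta))\rfloor\ge1$. For $j\in[J]$, put
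$$
\pi_j=2^{-j},\qquad a_j=2^{j+4}\Delta\le1.
$$
Define a law $\mathbb Q_j$ on instances as follows. Each block is *marked* independently with probability $\pi_j$. In a marked block, hidden pairs of arm $i$ produce a unit loss with probability $(1-a_j)/2$. Everything else is unchanged. Under $\mathbb Q_j$, arm $i$ has mean
$$
\mu_i-\frac{\pi_ja_j}8=\mu^\star-\Delta .
$$

All delays are at least $L$. Hence, under each of these laws, the actions in a block are determined by earlier blocks and the player's internal randomness.

Fix an algorithm. Let $T_i$ be its number of pulls of arm $i$, and let $\mathrm{KL}_j$ be the divergence $\mathrm{KL}(\mathbb P_\mu\|\mathbb Q_j)$ between the two laws of its action sequence. The first lemma, proved in Appendix C, limits how much the pulls can reveal about all the alternatives together.

**Lemma 9.** For every algorithm,
$$
\mathrm{KL}_1\le1024\,\Delta^2\,\mathbb E_\mu T_i,\qquad
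\sum_{j=1}^J\sqrt j\;\mathrm{KL}_j\le\frac{800\,\Delta}{\sqrt L}\,\mathbb E_\mu T_i .
$$

The second says that a robust algorithm must rule out each alternative.

**Lemma 10.** If $R_T\le\bar R$ on every nonstochastic instance, then $\mathrm{KL}_j\ge\ln\frac{\Delta T}{8\bar R}$ for all $j\in[J]$.

**Proof.** Both $\mathbb P_\mu$ and $\mathbb Q_j$ are mixtures of nonstochastic instances, so under each the expected regret against any fixed arm is at most $\bar R$. Under both, $I_t$ is independent of the losses generated in round $t$. Thus $\Delta\,\mathbb E_\mu T_i\le\bar R$ and $\Delta\,\mathbb E_{\mathbb Q_j}[T-T_i]\le\bar R$.

The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$. With Markov's inequality it gives
$$
\tfrac12e^{-\mathrm{KL}_j}\le\mathbb P_\mu(T_i>T/2)+\mathbb Q_j(T_i\le T/2)\le\frac{4\bar R}{\Delta T}.\qquad∎
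$$

**Theorem 11.** Let $d\ge2$ and $\mu\in[1/4,3/4]^K$. If an algorithm has regret at most $\bar R$ on every nonstochastic instance, then its regret on $\mathbb P_\mu$ satisfies
$$
R_T\ge c\sum_{i:\ 0<\Delta_i\le1/32}\Gamma(\Delta_i)\Big(\ln\frac{\Delta_iT}{8\bar R}\Big)^+ .
$$

**Proof.** Fix an arm $i$ in the sum and let $\Lambda=(\ln(\Delta T/(8\bar R)))^+$. By Lemmas 9 and 10,
$$
\Delta\,\mathbb E_\mu T_i\ge\Lambda\max\Big\{\frac1{1024\Delta},\ \frac{\sqrt L}{800}\sum_{j=1}^J\sqrt j\Big\}.
$$
We have $\sum_{j\le J}\sqrt j\ge\frac23J^{3/2}$, $L\ge D/5$ and $\ln(e/\Delta)\le1+(J+5)\ln2\le6J$. So the right-hand side is at least $c\,\Gamma(\Delta)\Lambda$. Sum over $i$. ∎

In particular, suppose that the best arm is unique, all gaps are at most $1/32$, and $\bar R=O(T^q)$ with $q<1$. Then
$$
\liminf_{T\to\infty}\frac{R_T}{\ln T}\ge c(1-q)\sum_{i\ne i^\star}\Gamma(\Delta_i),
$$
which matches Corollary 8.

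## 6. Conclusions

The $\sqrt{(d+1)KT}$ guarantee for composite anonymous feedback is compatible with logarithmic regret on stochastic instances. Subject to that guarantee, the best coefficient of $\ln T$ for an arm with small gap $\Delta$ is of order $1/\Delta+\sqrt{d+1}\,\ln^{3/2}(e/\Delta)$. For constant gaps, this exceeds the purely stochastic coefficient by a factor of order $\sqrt{d+1}$.

The upper bound assumes that $d$ and $T$ are known, and its stochastic part assumes a unique best arm. The lower bound concerns the coefficient of $\ln T$ on the instances $\mathbb P_\mu$. We do not claim optimality for every delay law or for the additive term $K(d+1)$, and we have not optimized constants.

## Appendix A. Properties of the Probes

**Proof of Lemma 4.** Write $\varepsilon=\varepsilon_i$ and $\alpha=\alpha_i$. Every threshold probe has $a/\varepsilon\ge256$, and hence $\tau_a\ge8\nu$.

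(a) Let $g=\theta(i)-\theta(b)-(m(i)-m(b))\in[-2,2]$. By Lemma 3,
$$
\mathbb E[X\mid\xi=1]-\mathbb E[X\mid\xi=-1]=fg.
$$
Consider a threshold probe with $a<|g|$. Then $f|g|>4\tau_a$, so one of the two conditional means exceeds $2\tau_a$ in absolute value. Under that sign, Chebyshev's inequality and $\tau_a\ge8\sigma$ show that $|X|>\tau_a$ with probability at least $1/2$. Therefore $w\,\mathbb Eu\le-a$.

The other threshold probes have nonpositive scores. The values $a<|g|$ in $\{\alpha,2\alpha,\dots\}$ sum to at least $(|g|-\alpha)^+$. So the threshold probes together contribute at most $-(|g|-\alpha)^+$.

If there is no linear probe, then $\alpha=256\varepsilon$, and the total is at most $-|g|+\alpha\le g+256\varepsilon$.

If there is a linear probe, its residual takes a deterministic value $x$ when $\xi=-1$, and the value $x+g$ when $\xi=1$. If both values lie in $[-\alpha,\alpha]$, then $w\,\mathbb Eu=g$, and the total is at most $g$. Otherwise $\mathbb Eu\le\frac12(\frac14-\frac12)=-\frac18$, so $w\,\mathbb Eu\le-\alpha$. The total is then at most $-\alpha-(|g|-\alpha)^+\le-|g|\le g$.

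(b) By Lemma 3,
$$
\mathbb E[X\mid\xi=-1]=2(\mu_b-m(b)),\qquad
\mathbb E[X\mid\xi=1]=(2-f)(\mu_b-m(b))+f(\mu_i-m(i)).
$$
Both are at most $2\rho+f\varepsilon$ in absolute value.

For a threshold probe, $2\rho+f\varepsilon\le\tau_a/4+\tau_a/64\le\tau_a/2$. Hence
$$
\mathbb P(|X|>\tau_a)\le2e^{-\tau_a^2/(6\sigma^2)}\le2(\varepsilon/a)^{8/3}\le(\varepsilon/a)^2 .
$$
The threshold probes thus contribute at most $\sum_a4\varepsilon^2/a\le8\varepsilon^2/\alpha\le\varepsilon/32$ to each of the two sums.

A linear probe exists only if $\rho\le\varepsilon<\nu$. In that case $\nu=\sigma$ and $\alpha=256\sigma^2/\varepsilon$. We then have $|\mathbb E[X\mid\xi]|\le3\varepsilon$ and
$$
\mathbb EX^2\le9\varepsilon^2+\sigma^2\le10\sigma^2=\frac{10\alpha\varepsilon}{256}.
$$
Pointwise, $|u-\xi X/(4\alpha)|\le X^2/\alpha^2$ and $u^2\le X^2/(4\alpha^2)$. Consequently
$$
w\,|\mathbb Eu|\le6\varepsilon+\frac{80}{256}\varepsilon,\qquad w\,\mathbb Eu^2\le\frac{20}{256}\varepsilon .
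$$
Adding the threshold contributions proves (b).

(c) The threshold weights sum to at most $32$. The linear probe, if present, has $w=wf=2048\sigma^2/\varepsilon$. This gives the first claim.

If $\rho\le\sigma$, then $\nu=\sigma$. There are at most $\log_2(2/\varepsilon)$ threshold probes, each with $wf=32\tau_a\le128\sigma\sqrt{\ln(2/\varepsilon)}$. This gives the second claim.

If $\rho>\sigma$, then $\nu=\rho\le\varepsilon$, so there is no linear probe. With $x=a/\varepsilon\ge256$, a threshold probe has $f\varepsilon=16\rho\sqrt{\ln x}/x\le16\rho/\sqrt x\le\rho$. ∎

## Appendix B. Accuracy of the Elimination Phases

**Proof of Lemma 5.** Given the past, a calibration with base $j$ has a fixed law, because it involves only losses generated during that trial. The successive readings for a given arm and phase are therefore i.i.d. If fewer than $4^p$ are taken, complete the list with independent copies.

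By Lemma 3 and Hoeffding's inequality, the average of $4^p$ values of $Y/2$ differs from $\mu_j$ by more than $2^{-p}\lambda$ with probability at most
$$
2\exp\Big(-\frac{8\lambda^2}{3\sigma^2}\Big)=2T^{-16/3}.
$$
Truncation cannot increase the error, and it leaves an error of at most $1$. There are at most $KT\le T^2$ pairs of an arm and a phase, so the total failure probability is at most $1/T$.

Now suppose that all estimates computed so far are accurate. Call an arm *fresh* if the current phase is $0$ or the arm was active in the preceding phase. A fresh arm $j$ has $|m(j)-\mu_j|\le\rho$. We prove by induction on the phase that $i^\star$ is active and that all active arms are fresh. The second property implies $\min_jm(j)\ge\mu^\star-\rho$, since a minimizer is active. Both properties hold in phase $0$.

In a later phase, $i^\star$ is fresh by the induction hypothesis. So every active arm $k$ satisfies
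$$
m(k)\le m(i^\star)+3\kappa\rho\le\mu^\star+(3\kappa+1)\rho.\tag{10}
$$
Let $j$ be an arm that is not fresh. It first became inactive in an earlier phase, of radius $r$ say, in which it was fresh. By the induction hypothesis it has been inactive since then, so its estimate has not changed. No arm is inactive at radius $1$, so $r<1$ and $\rho\le r/2$. The conditions in that earlier phase give
$$
|m(j)-\mu_j|\le r,\qquad m(j)>\mu^\star+(3\kappa-1)r.\tag{11}
$$
By (10) and (11), every active arm $k$ satisfies
$$
m(j)-m(k)>\frac{(3\kappa-3)r}2\ge\kappa r.\tag{12}
$$
In particular $j$ is inactive, so all active arms are fresh. Then $m(i^\star)\le\mu^\star+\rho\le\min_km(k)+2\rho$, so $i^\star$ is active. This completes the induction.

The base arm is fresh, so $|m(b)-\mu_b|\le\rho$. A fresh arm $i\ne b$ has error at most $\rho\le\varepsilon_i$. An arm $i$ that is not fresh has error at most $r\le\varepsilon_i$, by (11) and (12). By (10), an active arm $k$ has $\Delta_k\le(3\kappa+2)\rho\le5\kappa\rho$. Finally, for $i\ne b$,
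$$
\Delta_i\le\Delta_b+\big(m(i)-m(b)\big)+\varepsilon_i+\rho\le(4\kappa+4)\varepsilon_i\le5\kappa\varepsilon_i.\qquad∎
$$

## Appendix C. Lower Bound (missing proofs)

We need two elementary estimates.

**Lemma 12.** Let $h\ge1$ and $0\le v\le h$ be integers, and let $a\in[0,1]$ and $\pi\in(0,1/2]$. Let $P=\mathrm{Bin}(h,1/2)$, and let $P'$ be the law of the sum of independent $\mathrm{Bin}(h-v,1/2)$ and $\mathrm{Bin}(v,(1-a)/2)$ variables. Then
$$
\mathrm{KL}\big(P\,\|\,(1-\pi)P+\pi P'\big)\le2\pi\min\big\{1,\ \pi(e^{a^2v^2/h}-1)\big\}.
$$

**Proof.** Let $Q=(1-\pi)P+\pi P'$. Since $Q\ge(1-\pi)P$, the divergence is at most $-\ln(1-\pi)\le2\pi$. It is also at most
$$
\sum_x\frac{(P(x)-Q(x))^2}{Q(x)}\le2\pi^2\chi^2(P'\|P).
$$

Let $S,S'$ be independent uniform $v$-subsets of $[h]$. For $\omega\in\{-1,1\}^h$, the number of coordinates equal to $1$ has law $P$ under the uniform measure. It has law $P'$ under the measure with density $\mathbb E_S\prod_{t\in S}(1-a\omega_t)$ relative to the uniform one. By data processing, $1+\chi^2(P'\|P)$ is at most the second moment of this density, which is
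$$
\mathbb E(1+a^2)^{|S\cap S'|}=\sum_{k=0}^va^{2k}\frac{\binom vk^2}{\binom hk}\le\sum_{k\ge0}\frac{(a^2v^2/h)^k}{k!}=e^{a^2v^2/h}.\qquad∎
$$

**Lemma 13.** For $z\ge0$ and $j\ge1$, let $\varphi_j(z)=2^{1-j}\min\{1,\ 2^{-j}(e^{4^jz^2}-1)\}$. Then
$$
\varphi_1(z)\le4z^2,\qquad\sum_{j\ge1}\sqrt j\,\varphi_j(z)\le50z .
$$

**Proof.** The first claim follows from $\min\{1,(e^x-1)/2\}\le x$ for $x\ge0$.

For the second, consider first the indices with $2^jz\le\sqrt{j/2}$. The inequality $e^x-1\le xe^x$ gives $e^{4^jz^2}-1\le2^jz\sqrt{j/2}\,e^{j/2}$. These indices contribute at most
$$
\sqrt2\,z\sum_{j\ge1}j\Big(\frac{\sqrt e}2\Big)^j\le40z .
$$
The remaining indices satisfy $\sqrt j\,2^{-j}<\sqrt2\,z$. The sequence $\sqrt j\,2^{-j}$ has consecutive ratios at most $1/\sqrt2$, and $\varphi_j\le2^{1-j}$. So they contribute at most $2\sqrt2\,z/(1-1/\sqrt2)\le10z$. ∎

**Proof of Lemma 9.** Complete the last block, if necessary, with plays of $i^\star$. Define the *record* of a block to consist of:

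1. which of the played pairs $(t,I_t)$ are hidden;
2. the outcomes of the played pairs that are not hidden;
3. the number of unit losses produced by the hidden played pairs;
4. the multiset of rounds in which those units are paid.

The records of earlier blocks and the internal randomness determine the actions in the current block. By data processing, $\mathrm{KL}_j$ is at most the divergence between the joint laws of the internal randomness and all the records.

Condition on the internal randomness and the earlier records. Items 1 and 2 have the same law under $\mathbb P_\mu$ and $\mathbb Q_j$, and are independent of the mark. Given items 1–3, item 4 is a multiset of independent uniform rounds under both laws. Only item 3 contributes to the chain rule.

Let $n_i$ be the number of pulls of $i$ in the block, which is fixed by the conditioning. Let $h$ be the number of hidden played pairs, and let $v\le n_i$ be the number of those that belong to arm $i$. Put $z=16\Delta v/\sqrt h$, with $z=0$ if $h=0$. By Lemma 12 with $\pi=\pi_j$ and $a=a_j$, the conditional divergence of item 3 is at most $\varphi_j(z)$.

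Since $v\le h$, we have $z^2\le256\Delta^2n_i$. The hidden indicators of the $L$ played pairs are i.i.d., so by symmetry
$$
\mathbb Ez=16\Delta\,\frac{n_i}L\,\mathbb E\sqrt h\le\frac{16\Delta n_i}{\sqrt L}.
$$
By Lemma 13, the block contributes at most $1024\Delta^2n_i$ to $\mathrm{KL}_1$, and at most $800\Delta n_i/\sqrt L$ to $\sum_j\sqrt j\,\mathrm{KL}_j$. Taking expectations under $\mathbb P_\mu$ and summing over blocks completes the proof. ∎

## References

- P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*, 2016.
- P. Auer and R. Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 61, 2010.
- S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. *COLT*, 2012.
- N. Cesa-Bianchi, T. Cesari, R. Colomboni, C. Gentile and Y. Mansour. Nonstochastic bandits with composite anonymous feedback. *JMLR*, 23(277):1–24, 2022.
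- O. Dekel, E. Hazan and T. Koren. The blinded bandit: Learning with adaptive feedback. *NeurIPS*, 2014.
- S. Garg and A. K. Akash. Stochastic bandits with delayed composite anonymous feedback. arXiv:1910.01161, 2019.
- Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6, 1985.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- S. Masoudian, J. Zimmert and Y. Seldin. A best-of-both-worlds algorithm for bandits with delayed feedback. *NeurIPS*, 2022.
- C. Pike-Burke, S. Agrawal, C. Szepesvári and S. Grünewälder. Bandits with delayed, aggregated anonymous feedback. *ICML*, 2018.
- O. Schlisselberg, T. Lancewicki, P. Auer and Y. Mansour. Improved best-of-both-worlds regret for bandits with delayed feedback. arXiv:2505.24193, 2025.
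- Z. Wan, X. Sun and J. Zhang. Bounded memory adversarial bandits with composite anonymous delayed feedback. arXiv:2204.12764, 2022.
- S. Wang, H. Wang and L. Huang. Adaptive algorithms for multi-armed bandit with composite and anonymous feedback. *AAAI*, 2021.
- C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.
- J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 22, 2021.
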